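# Minimax rates in panel data varying coefficient models when the fixed effects also have varying coefficients

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62C20, 62P20

*Keywords:* Varying coefficient models; Fixed effects; Short panels; Minimax rates; Oracle efficiency; Near stayers

## Abstract

Fixed effects stand for omitted time-invariant regressors, yet in varying coefficient panel models they enter with a constant coefficient. We add $r$ omitted regressors whose coefficients are unknown functions of the $q$-dimensional smoothing variable. Their dependence on the covariates is arbitrary, and the number of periods $T$ is fixed. We assume a bounded, nondegenerate design and bounded conditional second moments for the errors and the omitted regressors.

Let $\kappa(p)=\min\{q,(p+2-T)_+\}$. Suppose that the coefficients of interest have smoothness $s\ge1$ and those of the omitted regressors are infinitely differentiable. Then, for all $q$, $r$ and $T\ge 2$, the minimax integrated absolute error from $N$ individuals is $N^{-1/\alpha+o(1)}$, where $\alpha=2+\max\{q/s+\kappa(r),\kappa(2r)\}$. At a prescribed point, the usual nonparametric exponent is attainable if and only if $T\ge2r+2$.

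For $q=1$ the formula gives three regimes, with rates $N^{-s/(3s+1)}$, $N^{-1/3}$ and $N^{-s/(2s+1)}$. Up to logarithms, these are also the optimal rates at a randomly drawn point when all coefficients have the same smoothness $s>r+2$. Finally, when $T\le 2r+1$ and the moment bound is relaxed, $\kappa(2r)$ is the exact number of moments of the omitted regressors that guarantees identification.

## 1. Introduction

This paper deals with the cost of removing fixed effects from a varying coefficient regression in a short panel. The standard model is $Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it}$. Rodriguez-Poo and Soberón [19] compare two ways of removing $\mu_i$. One compares only those periods in which an individual has similar values of $Z_{it}$. This is done by the smoothed within transformation of [22], and by the first step estimator of [19], whose $T$-variate kernel makes it slow. The other also compares distant values of $Z_{it}$, as the backfitting step of [19] does in order to recover the usual nonparametric rate. It is natural to ask whether the slow rate of local comparisons can always be repaired in this way.

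Distant comparisons rely on the fact that $\mu_i$ has the same coefficient at every value of $Z_{it}$. But $\mu_i$ represents omitted regressors, and the premise of the model is that coefficients vary. If the return to training changes with experience, the return to unobserved ability may change as well. We therefore add a term $\eta_i^\top\lambda(Z_{it})$, where $\eta_i\in\mathbb R^r$ is unobserved and the function $\lambda$ is unknown. Local comparisons nearly remove this term, whereas the un-smoothed within transformation does not.

We determine what can be learned about $m$ in this model, under the design and moment conditions of Section 3. When $\lambda$ is infinitely differentiable, we obtain the minimax exponent of the integrated error for every number of periods, every number of omitted regressors and every dimension. For scalar $Z_{it}$ and $m$ of smoothness $s\ge1$, the rates are as follows, up to a factor $N^{o(1)}$.

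| Periods | Integrated error | Error at a prescribed point |
|---|---|---|
| $2\le T\le r+1$ | $N^{-s/(3s+1)}$ | $N^{-s/(3s+1)}$ |
| $r+2\le T\le 2r+1$ | $N^{-1/3}$ | $N^{-s/(3s+1)}$ |
| $T\ge 2r+2$ | $N^{-s/(2s+1)}$ | $N^{-s/(2s+1)}$ |

With one omitted regressor and $s=2$, two, three and four periods thus give integrated errors $N^{-2/7}$, $N^{-1/3}$ and $N^{-2/5}$. In the middle row, the integrated error does not improve with the smoothness of $m$. For $\lambda$ of finite smoothness we give bounds in all cases, and these match in several ranges.

The closest earlier work concerns random coefficient panels. Chamberlain [6] studies common parameters when there are more periods than individual effects. Graham and Powell [12] use individuals with nearly singular designs when the two numbers are equal; see also [7,20], and [13] for identification from stayers. Botosaru and Powell [5] study moments of random coefficients when there are fewer periods than coefficients. In [5,7,12,20] the variables that multiply the individual effects are observed.

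Interactive effects with loadings indexed by time are studied for fixed $T$ in [1,10] and for large $T$ in [9,15]. The appearance of twice the number of factors in identification conditions is familiar from [10,17]. Robustness to weak factors in large panels is treated in [3]. The term $\eta_i^\top\lambda(Z_{it})$ is also the reduced rank model for sparse curves of [14], where $\eta_i$ is a random effect. To our knowledge, the rates below the threshold $2r+2$ and the moment threshold for identification are new. We impose no condition on the strength of the omitted regressors or on the serial correlation of the errors.

Section 2 describes the model and the estimator. Section 3 gives the results and compares local and global removal of the effects. All proofs are in the Appendix.

## 2. Statistical model and estimation procedure

The model is
$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+\eta_i^\top\lambda(Z_{it})+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T. \tag{2.1}$$
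Here $X_{it}\in\mathbb R^d$, $Z_{it}\in\mathcal Z=[0,1]^q$, $\eta_i\in\mathbb R^r$ and $T\ge2$. Only an upper bound $r$ on the number of omitted regressors needs to be known. The case $r=0$ is the model of [19]. We write $X_i,Z_i,Y_i,v_i$ for the vectors stacked over $t$, and $\mathbf z=(z_1,\dots,z_T)$. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure.

Let $\ddot Y_{it}=Y_{it}-\overline Y_{i\cdot}$ and $U=(1,\lambda^\top)^\top$. The within transformation gives
$$E[\ddot Y_{it}\mid X_i,Z_i]=X_{it}^\top m(Z_{it})+b_i^\top U(Z_{it}), \tag{2.2}$$
where $b_i\in\mathbb R^{r+1}$ is an unknown function of $(X_i,Z_i)$. A combination $\sum_tw_t\ddot Y_{it}$ is therefore free of individual effects when $\sum_tw_tU(Z_{it})=0$.

Consider first the case $d=q=r=1$.

- If $T=2$, the effects can be removed only approximately, using individuals with $\lambda(Z_{i1})\approx\lambda(Z_{i2})$.
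- If $T=3$, an exact contrast exists, but it depends on $\lambda$. To decide between two candidates $\lambda$ and $\lambda'$ we need a contrast that is valid for both. This requires the three points $(\lambda,\lambda')(Z_{it})$ to be nearly collinear.
- If $T=4$, a common contrast always exists.

In general, suppose that a constant and $p$ further Lipschitz functions must be annihilated up to an error $\epsilon$. We show that a fraction of individuals of order at least $\epsilon^{\kappa(p)}$ is always available for this, where
$$\kappa(p)=\min\{q,(p+2-T)_+\}. \tag{2.3}$$
Up to logarithms this fraction cannot be improved.

Our estimator is built on a selection rule in the spirit of the minimum distance method of [8]. Let $\mathcal A$ be a finite set. Each $a\in\mathcal A$ carries a candidate $g_a:\mathcal Z\to\mathbb R^d$, and each pair carries a weight function $w^{aa'}=w^{a'a}:\mathcal Z^T\to\mathbb R^T$. Put
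$$\xi_i^{aa'}=\operatorname{sgn}\Big(\sum_tw_t^{aa'}(Z_i)X_{it}^\top(g_a-g_{a'})(Z_{it})\Big)\sum_tw_t^{aa'}(Z_i)\big(\ddot Y_{it}-X_{it}^\top g_a(Z_{it})\big).$$
Divide the individuals into $\lceil8\log(N(\#\mathcal A)^2)\rceil$ groups of nearly equal size, and let $\widehat M_{aa'}$ be the median of the group means of $\xi_i^{aa'}$. The rule selects
$$\hat a\in\arg\min_a\max_{a'}|\widehat M_{aa'}|. \tag{2.4}$$

Fix tuning constants $\epsilon$ and $\gamma$. Let $\mathcal N_m$ and $\mathcal N_\lambda$ be minimal $\epsilon$-nets, in the supremum norm, of the classes that contain $m$ and $\lambda$. For a function $V:\mathcal Z\to\mathbb R^p$ and a set $S\subset\mathcal Z$, Lemma A.2 constructs weights $w[V,S]$ that nearly annihilate $(1,V)$. It also gives a set $G[V,S]\subset S$ on which these weights are informative. The estimator has two steps.

1. For each $l\in\mathcal N_\lambda$, apply (2.4) to the first half of the sample, with candidates $\mathcal N_m$ and the weights $w[l,\mathcal Z]$ for every pair. Call the result $\hat g_l$, and put $G_l=G[l,\mathcal Z]$.
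2. Apply (2.4) to the second half, with candidates $\hat g_l$, $l\in\mathcal N_\lambda$, and the weights $w[(l,l'),G_l\cap G_{l'}]$ for the pair $\{l,l'\}$. The selected function is $\widehat m$.

The distribution of the covariates is neither known nor estimated.

## 3. Asymptotic properties

Throughout, $N\to\infty$ and $T$ is fixed. For a constant $L$ we assume the following.

**Assumption 3.1.** The individuals are independent and identically distributed, and $Z_i$ has a density on $\mathcal Z^T$ with values in $[L^{-1},L]$.

**Assumption 3.2.** $|X_i|\le L$, and the eigenvalues of $E[X_iX_i^\top\mid Z_i]$ are at least $L^{-1}$.

**Assumption 3.3.** $E[v_i\mid X_i,Z_i]=0$ and $E[|v_i|^2\mid X_i,Z_i]\le L^2$.

**Assumption 3.4.** $E[|\eta_i|^2\mid X_i,Z_i]\le L^2$.

**Assumption 3.5.** $m\in\mathcal H^s$ and $\lambda\in\mathcal H^\beta$, where $1\le s\le\beta\le\infty$ and $s<\infty$.

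Here $\mathcal H^s$ is the usual Hölder ball. The derivatives of each component of order less than $s$ are bounded by $L$, and those of the highest such order $k$ are Hölder continuous with exponent $s-k$ and constant $L$. The class $\mathcal H^\infty$ consists of the functions whose derivatives of order $k$ are bounded by $L_k$ for all $k$, where $L_k\ge L$ is any fixed sequence.

Assumption 3.2 requires the regressors to vary over time given $Z_i$, and it is stronger than the within variation condition of [19]. An intercept function can be included in $\lambda$ by increasing $r$ by one. The effect $\mu_i$ is unrestricted. The errors may be heteroskedastic and serially correlated, and the density of $Z_i$ need not be smooth.

Let $\mathcal P$ be the class of models that satisfy these assumptions, which we take to be nonempty. Define
$$R_N=\inf_{\widehat m}\sup_{\mathcal P}E\int|\widehat m-m|,\qquad R_N(z_0)=\inf_{\widehat m}\sup_{\mathcal P}E|\widehat m(z_0)-m(z_0)|.$$
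Let $Z_0$ be uniform on $\mathcal Z$ and independent of the data. An estimator *attains $\epsilon_N$ at a random point* if $|\widehat m(Z_0)-m(Z_0)|=O_p(\epsilon_N)$ uniformly over $\mathcal P$. The positive constants $c,C$ depend only on the dimensions, $T$ and the constants in the assumptions. All bounds are for large $N$.

### 3.1. Identification

The first result explains why some restriction on the size of $\eta_i$ is needed.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 and 3.5 hold, and put $\kappa=\kappa(2r)$.*

*(i) Two models with $E|\eta_i|^{\max(\kappa,1)}<\infty$ that give the same law to $(Y_i,X_i,Z_i)$ have the same $m$.*

*(ii) If $\kappa\ge1$, there are two models that give the same law to $(Y_i,X_i,Z_i)$, have different constant functions $m$ and polynomial functions $\lambda$, and satisfy $E|\eta_i|^a<\infty$ for every $0<a<\kappa$.*

In particular, two periods identify $m$ for any number of omitted regressors, provided that these have $q$ moments.

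### 3.2. The minimax rate

Define
$$\alpha=2+\max\Big\{\frac qs+\kappa(r),\ \kappa(2r)\Big\},\qquad \alpha_\beta=2+\max\Big\{\frac qs+\kappa(r),\ \frac q\beta+\kappa(2r)\Big\}.$$

**Theorem 3.2.** *Let Assumptions 3.1–3.5 hold.*

*(i) Every estimator satisfies*
$$\sup_{\mathcal P}P\big\{|\widehat m(Z_0)-m(Z_0)|\ge cN^{-1/\alpha}(\log N)^{-T}\big\}\ge c .$$
*The logarithm can be omitted when $T\ge2r+2$. The bound remains true if the law of the covariates is known and the errors are i.i.d. Gaussian and independent of the covariates.*

*(ii) Let $\beta<\infty$ and $\epsilon=N^{-1/\alpha_\beta}$. With $\gamma=(\log N)^{-1/(2T)}$, the two-step estimator attains $\epsilon\log N$ at a random point. With $\gamma=c_0\epsilon^{q/\beta}$, for a small constant $c_0$, it satisfies*
$$\sup_{\mathcal P}E\int|\widehat m-m|\le C\epsilon^{1-qT/\beta}\sqrt{\log N}.$$

*(iii) If $\beta=\infty$, then $R_N=N^{-1/\alpha+o(1)}$.*

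The two terms in $\alpha$ have different sources. The first is the cost of estimating a function from the individuals for whom a known $\lambda$ can be removed. The second is the cost of deciding between two explanations of the data that use different functions $\lambda$. When $\beta=\infty$, only the larger of the two costs is paid.

For finite $\beta$, Theorem 3.2 gives the exact exponent at a random point whenever $\alpha_\beta=\alpha$. The next result removes the logarithm in the regular case. It also covers a range in which $\alpha_\beta>\alpha$, using a different estimator.

**Theorem 3.3.** *Let Assumptions 3.1–3.5 hold, with any $\beta\ge s$.*

*(i) If $T\ge2r+2$, some estimator attains $N^{-s/(2s+q)}$ at a random point.*

*(ii) If $T\ge r+2$ and $s>r+2$, then $R_N\le CN^{-1/(2+q)}\log N$.*

By Theorem 3.2(i), the bound in (ii) is optimal up to logarithms when $r+2\le T\le2r+2-q$. For a scalar smoothing variable, the two theorems cover every $T$.

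**Corollary 3.1.** *Let Assumptions 3.1–3.5 hold with $q=1$ and $\beta\ge s>r+2$. Up to logarithmic factors, the optimal rate at a random point is $N^{-s/(3s+1)}$ if $T\le r+1$, $N^{-1/3}$ if $r+2\le T\le2r+1$, and $N^{-s/(2s+1)}$ if $T\ge2r+2$. In the first and third cases $\beta\ge s\ge1$ is enough.*

### 3.3. Estimation at a prescribed point

We now turn to the pointwise criterion of [19].

**Theorem 3.4.** *Let Assumptions 3.1–3.5 hold with $r\ge1$, and fix $z_0\in\mathcal Z$.*

*(i) $R_N(z_0)\ge cN^{-1/\alpha_0}(\log N)^{-T}$, where $\alpha_0=2+q/s+\max\{\kappa(2r),q/\beta\}$.*

*(ii) $R_N(z_0)\le CN^{-1/(2+q/s+q)}\sqrt{\log N}$. This bound is attained using only individuals whose first two values of $Z_{it}$ are close to each other and to $z_0$.*

*(iii) If $\beta=\infty$ and $T\ge2r+2$, then $R_N(z_0)=N^{-s/(2s+q)+o(1)}$.*

### 3.4. Comparison of the estimators

When $r=0$, we have $\alpha=2+q/s$ for all $T\ge2$, which is Stone's exponent [21]. Fixed effects then cost nothing in the rate, as argued in [19].

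When $r\ge1$ and $T\le2r+2-q$, Theorem 3.4 shows that comparing two nearby periods is optimal at a prescribed point, up to logarithms. Neither backfitting nor any other method can then repair the slow rate. For $\beta=\infty$, a full repair of the exponent is possible exactly when $T\ge2r+2$, and the estimator that achieves it is itself of backfitting type. For finite $\beta$, a full repair at a prescribed point is impossible for every fixed $T$.

Integrated error is less demanding. For $\beta=\infty$, Stone's exponent is attained exactly when $T\ge r+2$ and $\kappa(2r)\le q/s$. The proof of Theorem 3.2 also shows that an oracle who knows $\lambda$ has worst-case exponent $1/(2+q/s+\kappa(r))$. Not knowing $\lambda$ therefore leaves the exponent unchanged exactly when $\kappa(2r)\le q/s+\kappa(r)$.

Several questions remain open. For finite $\beta$, our bounds at a random point do not match when $\alpha_\beta>\alpha$, outside the range covered by Theorem 3.3(ii). We have not determined the exponent of $R_N(z_0)$ when $\kappa(2r)<q$, except in the case of Theorem 3.4(iii). Our estimators search over nets and serve to establish the rates. We claim neither computational efficiency nor a limit distribution for them.

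## Appendix

Under Assumptions 3.1–3.5, the vector $b_i$ in (2.2) satisfies $|b_i|\le B$ for a known constant $B$, and $E[|\ddot Y_i|^2\mid X_i,Z_i]\le C$. For any $x\in\mathbb R^{dT}$ we have $|x^\top X_i|\le L|x|$ and $E[(x^\top X_i)^2\mid Z_i]\ge|x|^2/L$. Hence
$$E[|x^\top X_i|\mid Z_i]\ge c|x|,\qquad P(|x^\top X_i|\ge c|x|\mid Z_i)\ge c. \tag{A.1}$$
We use the entropy bounds $\log\#\mathcal N_m\le C\epsilon^{-q/s}$ and $\log\#\mathcal N_\lambda\le C\epsilon^{-q/\beta}$ for $\beta<\infty$; see [16]. For a weight function $w$, write
$$\|g\|_w=\int\sum_t|w_t(\mathbf z)|\,|g(z_t)|\,d\mathbf z,\qquad \mathcal E_w(U)=\int\Big|\sum_tw_t(\mathbf z)U(z_t)\Big|\,d\mathbf z .$$

**Lemma A.1.** *Suppose that $|g_a|\le C$, $\int|w^{aa'}|^2\le W$ and $\log\#\mathcal A=o(N)$. With probability at least $1-1/N$, for every $a$,*
$$\|g_{\hat a}-g_a\|_{w^{a\hat a}}\le C\max_{a'}\big\{\|g_a-m\|_{w^{aa'}}+\mathcal E_{w^{aa'}}(U)\big\}+C\sqrt{W\log(N\#\mathcal A)/N}.$$
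*The same holds if half of the sample is used.*

*Proof.* Let $M_{aa'}=E\xi_i^{aa'}$. The variance of $\xi_i^{aa'}$ is at most $CW$. Apply Chebyshev's inequality within groups, Hoeffding's inequality across groups, and a union bound. With the stated probability, all the errors $|\widehat M_{aa'}-M_{aa'}|$ are at most $\tau=C\sqrt{W\log(N\#\mathcal A)/N}$. By (2.4),
$$|M_{a\hat a}|+|M_{\hat aa}|\le2\max_{a'}|M_{aa'}|+2\tau .$$
By (2.2), $|M_{aa'}|\le C\{\|g_a-m\|_{w^{aa'}}+\mathcal E_{w^{aa'}}(U)\}$. Finally,
$$\xi_i^{aa'}+\xi_i^{a'a}=-\Big|\sum_tw_t^{aa'}(Z_i)X_{it}^\top(g_a-g_{a'})(Z_{it})\Big|,$$
so (A.1) gives $|M_{aa'}|+|M_{a'a}|\ge c\|g_a-g_{a'}\|_{w^{aa'}}$. ■

**Lemma A.2.** *Let $V\in\mathcal H^\beta$ take values in $\mathbb R^p$, with $1\le\beta<\infty$, and put $\widetilde V=(1,V^\top)^\top$. Let $S\subset\mathcal Z$ have $|S|\ge1/2$, and let $0<\epsilon<1/2$ and $0<\gamma\le1/(8T)$. There are a weight function $w=w[V,S]$ and a set $G=G[V,S]\subset S$, with $|S\setminus G|\le2T\gamma$, such that*

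*(a) $\frac12\int_G|g|\le\|g\|_w\le C\gamma^{-1}\int_S|g|$ for every $g$;*

*(b) $\int|w|\le C$ and $\mathcal E_w(\widetilde V)\le C\epsilon$;*

*(c) $\int|w|^2\le C\gamma^{2-T}\epsilon^{-\kappa(p)}\log(1/\epsilon)$.*

*If $S=\mathcal Z$ and $\gamma\le c_0\epsilon^{q/\beta}$, one can take $G=\mathcal Z$.*

*Proof.* We perform Gaussian elimination with random pivots. Start with $K_0=S$ and the identity map $\Pi_0$ of $\mathbb R^{p+1}$, and write $F_j=\Pi_j\widetilde V$.

At step $j\ge1$, let $A_j$ be the largest number such that
$$E_j=\{z\in K_{j-1}:|F_{j-1}(z)|\ge A_j\}$$
has measure at least $\gamma$. Draw $z_j$ uniformly from $E_j$, and put
$$K_j=\{z\in K_{j-1}:|F_{j-1}(z)|\le2\max(A_j,\epsilon)\}.$$
Then $|K_{j-1}\setminus K_j|\le\gamma$. If $A_j\le\epsilon$, set $\Pi_j=0$. Otherwise let $\Pi_j$ be the orthogonal projection onto the complement of $F_{j-1}(z_j)$ within the range of $\Pi_{j-1}$. In both cases $\Pi_j$ has rank at most $(p+1-j)_+$.

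For $z\in K_j$, we have $F_{j-1}(z)=\theta F_{j-1}(z_j)+F_j(z)+O(\epsilon)$ with $|\theta|\le2$. Since $z_j\in K_{j-1}$, induction gives
$$\widetilde V(z)=\sum_{k\le j}\theta_{jk}(z)\widetilde V(z_k)+F_j(z)+O(\epsilon),\qquad|\theta_{jk}(z)|\le C,\quad z\in K_j. \tag{A.2}$$

Stop after $T-2$ steps, and drop the subscript $T-2$. We partition $K$ into at most $C\epsilon^{-\kappa(p)}\log(1/\epsilon)$ classes such that any $z,z'$ in the same class satisfy
$$|F(z)-\rho F(z')|\le C\epsilon\quad\text{for some }\rho=\rho(z,z')\in[0,2].$$

- If $\kappa(p)=q$, use cubes of side about $\epsilon$ and take $\rho=1$. This works because $F$ is Lipschitz.
- Otherwise, $F$ takes values in a space of dimension at most $\kappa(p)+1$. Use the class $\{|F|\le\epsilon\}$, with $\rho=0$. Classify the remaining points by the dyadic order of $|F|$, and by the direction of $F$ up to an error $\epsilon$. For these classes take $\rho=|F(z)|/|F(z')|$.

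Summing over the classes $D$ of positive measure, define
$$\pi(\mathbf z)=\prod_{j\le T-2}\frac{1_{E_j}(z_j)}{|E_j|}\sum_D\frac{1_D(z_{T-1})1_D(z_T)}{|D|}.$$
With $\rho=\rho(z_T,z_{T-1})$, put
$$w_T=\pi,\qquad w_{T-1}=-\rho\pi,\qquad w_k=-\{\theta_k(z_T)-\rho\,\theta_k(z_{T-1})\}\pi\quad(k\le T-2).$$
Then $|w|\le C\pi$, and (A.2) gives $|\sum_tw_t\widetilde V(z_t)|\le C\epsilon\pi$. Since $\int\pi\le1$, part (b) follows. The integral of $\pi^2$ is at most $\gamma^{2-T}$ times the bound on the number of classes, which gives (c).

Every marginal of $\pi$ is supported on $S$ and bounded by $1/\gamma$. The marginal of $z_T$ at $z$ equals $P(z\in K)$ for almost every $z$, where the probability refers to the pivots. Take $G=\{z\in S:P(z\in K)\ge1/2\}$. Since $|S\setminus K|\le T\gamma$, Markov's inequality gives $|S\setminus G|\le2T\gamma$. This proves (a).

For the last claim, suppose that $K_{j-1}=\mathcal Z$, and let $A=\sup|F_{j-1}|$. If $A\le2\epsilon$, then $K_j=\mathcal Z$. Otherwise, the interpolation inequality for Hölder norms bounds the Lipschitz constant of $F_{j-1}$ by $CA^{1-1/\beta}$. Hence $|F_{j-1}|\ge A/2$ on a set of measure at least $cA^{q/\beta}\ge\gamma$. It follows that $A_j\ge A/2$, and again $K_j=\mathcal Z$. ■

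The next lemma shows that the exponent $\kappa(p)$ is sharp. For $V:\mathcal Z\to\mathbb R^p$, let
$$\sigma_V(\mathbf z)=\min\Big\{\Big|\sum_tw_tV(z_t)\Big|:\ |w|=1,\ \sum_tw_t=0\Big\}.$$
If $\sigma_V(\mathbf z)>0$, duality shows that every $y\in\mathbb R^T$ can be written as
$$y_t=\mu+b^\top V(z_t),\quad t=1,\dots,T,\qquad|b|\le|y|/\sigma_V(\mathbf z). \tag{A.3}$$

**Lemma A.3.** *Let $T\le p+1$, and let $D\subset\mathcal Z$ have positive measure. There is a polynomial $V\in\mathcal H^\beta$, with values in $\mathbb R^p$, such that for $0<u<1/2$,*
$$|\{\mathbf z:z_1\in D,\ \sigma_V(\mathbf z)\le u\}|\le C|D|\,u^{\kappa(p)}\log^{T+2}(1/u).$$

*Proof.* Write $\kappa=\kappa(p)$. Let $\Phi(z)$ list the monomials of degree at most $T-1$, and let $\Gamma$ be a standard Gaussian matrix with $p$ rows. For distinct points $z_1,\dots,z_T$, put $d_t=\prod_{t'\ne t}|z_t-z_{t'}|$. The polynomial
$$z\mapsto\prod_{t'\ne t}\frac{(z-z_{t'})^\top(z_t-z_{t'})}{|z_t-z_{t'}|}$$
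has bounded coefficients, equals $d_t$ at $z_t$, and vanishes at the other points. Hence $|\sum_tw_t\Phi(z_t)|\ge c|w|\min_td_t$ for all $w$.

By rotation invariance, $\sigma_{\Gamma\Phi}(\mathbf z)$ is at least $c\min_td_t$ times the smallest singular value of a $p\times(T-1)$ standard Gaussian matrix. That singular value is at least $T^{-1/2}$ times the smallest distance from a column to the span of the others. Each such distance has a $\chi$ distribution with $p+2-T\ge\kappa$ degrees of freedom. Therefore, for $0\le a<\kappa$,
$$E\,\sigma_{\Gamma\Phi}(\mathbf z)^{-a}\le C(\kappa-a)^{-1}\sum_td_t^{-a}.$$

Since $\kappa\le q$, we have $\int|z-z'|^{-a}dz\le C/(\kappa-a)$. Integrating first over the variables other than $z_1$ and $z_t$, and then over $z_t$ if $t\ne1$, we obtain
$$E\int_{z_1\in D}\sigma_{\Gamma\Phi}^{-a}\,d\mathbf z\le C|D|(\kappa-a)^{-T}.$$
Take $a_j=\kappa-1/j$, multiply by $j^{-T-2}$, and sum over $j\ge1$. By Markov's inequality, some $\Gamma$ of norm at most $C$ satisfies $\int_{z_1\in D}\sigma_{\Gamma\Phi}^{-a_j}\le C|D|j^{T+2}$ for all $j$. Let $V$ be a small constant multiple of $\Gamma\Phi$. Markov's inequality with $j=\lceil\log(1/u)\rceil$ gives the result. ■

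In all lower bounds we fix any admissible law of the covariates and take independent $N(0,L^2/T)$ errors. The effects are functions of $(X_i,Z_i)$. The Kullback–Leibler divergence between two samples is then a constant times $N$ times the expected squared distance between their conditional means.

We use the following **pair of models** when $T\le2r+1$. Let $0\le\psi\le\epsilon$ be a function in $\mathcal H^s$ that is supported on $D$. Take $V=(\lambda^0,\lambda^1)$ from Lemma A.3 with $p=2r$. Apply (A.3) to $y_t=X_{it,1}\psi(Z_{it})$, and write $b=(b^0,b^1)$. With $e_1$ the first coordinate vector, the specifications
$$(m,\lambda,\mu_i,\eta_i)=(0,\lambda^0,\mu,b^0)\qquad\text{and}\qquad(m,\lambda,\mu_i,\eta_i)=(\psi e_1,\lambda^1,0,-b^1) \tag{A.4}$$
have the same conditional mean, and $|b|\le L\epsilon/\sigma_V(Z_i)$.

To meet Assumption 3.4, set all effects to zero on $\{\sigma_V(Z_i)<\epsilon\}$. The means then differ only on this event, and only if some $Z_{it}$ lies in $D$. Since $\sigma_V$ is symmetric in its arguments, the divergence between the two truncated models is at most
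$$CN|D|\,\epsilon^{2+\kappa(2r)}\log^{T+2}(1/\epsilon). \tag{A.5}$$

**Proof of Theorem 3.1.** For (ii), use (A.4) without truncation, with $D=\mathcal Z$ and $\psi$ a small positive constant. By Lemma A.3, $\sigma_V>0$ almost everywhere and $E\sigma_V(Z_i)^{-a}<\infty$ for $a<\kappa$.

For (i), subtract the two versions of (2.2). With $\widetilde V=(1,\lambda^\top,\lambda'^\top)^\top$ we get
$$X_{it}^\top(m-m')(Z_{it})=b^\top\widetilde V(Z_{it}),\quad t=1,\dots,T,$$
for a random vector $b$ with $E|b|^{\max(\kappa,1)}<\infty$. Suppose that $S=\{|m-m'|\ge H\}$ has positive measure for some $H>0$. In this proof the constants may depend on $S$ and $H$.

We claim that, for small $u$, the points $\mathbf z\in S^T$ that admit a unit vector $w$ with $|\sum_tw_t\widetilde V(z_t)|\le Cu$ have measure at least $cu^\kappa$.

- If $\kappa=0$, there are more periods than coordinates of $\widetilde V$, so every $\mathbf z$ qualifies.
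- If $\kappa=q$, take $z_{T-1}$ and $z_T$ within distance $u$ of each other.
- Otherwise $\kappa=2r+2-T$. Fix $z_1,\dots,z_{T-2}$. We may assume that their images under $\widetilde V$ are linearly independent, since the claim is otherwise immediate. Project onto the orthogonal complement of these images, which has dimension $\kappa+1$. Split $S$ into $Cu^{-\kappa}$ classes according to the direction of the projection. If $z_{T-1}$ and $z_T$ are in the same class, some unit combination of their projections has norm at most $Cu$. Complete it with coefficients for the first $T-2$ points, and normalize. By the Cauchy–Schwarz inequality, such pairs have measure at least $cu^\kappa$.

When $Z_i$ is such a point, (A.1) shows that $cH\le|\sum_tw_tX_{it}^\top(m-m')(Z_{it})|\le Cu|b|$ with conditional probability at least $c$. Hence $P(|b|\ge c/u)\ge cu^\kappa$ for all small $u$. But the moment condition makes this probability $o(u^\kappa)$, which is a contradiction. ■

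**Proof of Theorem 3.2.** *Part (i).* Let $\epsilon=cN^{-1/\alpha}(\log N)^{-T}$. Suppose first that $\alpha=2+\kappa(2r)$. Then $T\le2r+1$. Use the truncated pair (A.4) with $\psi\equiv\epsilon$ and $D=\mathcal Z$. By (A.5) the divergence is at most $1/2$. The two functions $m$ differ by $\epsilon$ everywhere, so the two-point testing bound gives the claim.

Now let $\alpha=2+q/s+\kappa(r)$. Divide $\mathcal Z$ into $J\asymp\epsilon^{-q/s}$ equal cubes. Let $\phi_j$ be a smooth bump supported in cube $j$, with values in $[0,1]$, that equals one on the concentric cube of half the side. With a suitable constant in $J$, all the functions $m_\omega=\epsilon e_1\sum_j\omega_j\phi_j$, $\omega\in\{0,1\}^J$, belong to $\mathcal H^s$.

If $T\ge r+2$, set all effects to zero, and let $\mathcal B=\mathcal Z^T$. If $T\le r+1$, take $\lambda=V$ from Lemma A.3 with $p=r$ and $D=\mathcal Z$, and let $\mathcal B=\{\sigma_V<\epsilon\}$. When $Z_i\notin\mathcal B$, use (A.3) to choose effects that cancel $X_{it}^\top m_\omega(Z_{it})$ in every period. When $Z_i\in\mathcal B$, set them to zero. Assumption 3.4 holds in both cases.

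Changing $\omega_j$ gives a divergence of at most $CN\epsilon^2\sum_tP(Z_i\in\mathcal B,\ Z_{it}\in\text{cube }j)$. The average of these bounds over $j$ is at most
$$CN\epsilon^2P(Z_i\in\mathcal B)/J\le1/2 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Apply the two-point bound at each $z$ with $\phi_j(z)=1$, and average over $z$ and $\omega$. The error at $Z_0$ is then at least $\epsilon/2$ with probability at least $2^{-q-2}$. If $T\ge2r+2$, Lemma A.3 is not used, and the logarithm can be dropped.

*Part (ii).* Let $l^*\in\mathcal N_\lambda$ be within $\epsilon$ of $\lambda$. By Lemma A.2(b), every weight function built from a $V$ that contains $l^*$ satisfies $\mathcal E_w(U)\le C\epsilon$. The choice of $\epsilon$ gives
$$N^{-1}\epsilon^{-\kappa(r)-q/s}\le\epsilon^2,\qquad N^{-1}\epsilon^{-\kappa(2r)-q/\beta}\le\epsilon^2 .$$
In both steps, the last term in Lemma A.1 is therefore at most $C\gamma^{1-T/2}\epsilon\sqrt{\log N}$.

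Apply Lemma A.1 to the first step for $l^*$ alone, with $a$ a net point within $\epsilon$ of $m$. By Lemma A.2(a), with probability at least $1-1/N$,
$$\int_{G_{l^*}}|\hat g_{l^*}-m|\le C\gamma^{-T/2}\epsilon\sqrt{\log N}.$$

Now condition on the first half of the sample, and apply Lemma A.1 to the second step with $a=l^*$. The sets $G_{l^*}\cap G_{l'}$ have measure at least $1-4T\gamma\ge1/2$, and all of them lie in $G_{l^*}$. Thus, with probability at least $1-2/N$, there is a set $G\subset G_{l^*}$ with $|G|\ge1-6T\gamma$ and
$$\int_G|\widehat m-m|\le C\gamma^{-1-T/2}\epsilon\sqrt{\log N}\le C\gamma^{-T}\epsilon\sqrt{\log N}.$$
For $\gamma=(\log N)^{-1/(2T)}$, Markov's inequality gives the first claim. For $\gamma=c_0\epsilon^{q/\beta}$ we have $G=\mathcal Z$, and the second claim follows because $\widehat m$ is bounded.

*Part (iii).* For every finite $\beta$, the class $\mathcal H^\infty$ lies in a Hölder ball of order $\beta$. Apply (ii), let $\beta\to\infty$, and use (i). ■

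The proof of Theorem 3.3(ii) needs an algebraic lemma. It rests on Ramsey's theorem for hypergraphs and on two other classical results.

- *Rado's theorem* [18]. A finite family of finite sets of vectors has a linearly independent transversal if and only if every $k$ of the sets together span a space of dimension at least $k$.
- *Łojasiewicz's inequality* [4, Corollary 2.6.7]. Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $f_1=0$ implies $f_2=0$. Then $|f_2|^\nu\le C|f_1|$ for some $\nu$ and $C$.

**Lemma A.4.** *Fix $T\ge2$, $B$ and $\delta>0$. There is an integer $n_0$ such that the following holds for all small $u$. Among any $n_0$ pairs $(l_j^0,l_j^1)$ of vectors in $\mathbb R^{T-1}$ of norm at most $B$, there are $T$ pairs, which we index by $t=1,\dots,T$, and a unit vector $f\in\mathbb R^T$ such that, for all real numbers $y_t^0,y_t^1$,*
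$$\max_{\omega\in\{0,1\}^T}\min_{|b|\le B}\max_t|y_t^{\omega_t}-b^\top l_t^{\omega_t}|\le u\quad\Longrightarrow\quad\Big|\sum_tf_t(y_t^1-y_t^0)\Big|\le u^{1-\delta}. \tag{A.6}$$

*Proof.* Put $p=T-1$. For a set $A$ of $p$ indices, let $\operatorname{vol}(A)$ be the largest absolute determinant obtained by choosing one vector from each pair in $A$.

*An inequality.* Consider $T$ pairs with entries bounded by one. Let $x=(x_t^0,x_t^1)_t\in\mathbb R^{2T}$ satisfy $\sum_t(x_t^0l_t^0+x_t^1l_t^1)=0$. Let $\mathcal D_\omega(x)$ be the determinant of the $T\times T$ matrix with rows $(x_t^{\omega_t},l_t^{\omega_t\top})$. We claim that, for some $\nu$ and $c$ that depend only on $T$,
$$\max_\omega|\mathcal D_\omega(x)|\ge c|x|\min_A\operatorname{vol}(A)^\nu. \tag{A.7}$$
By homogeneity we may take $|x|=1$. By Łojasiewicz's inequality, it suffices to show that some $\operatorname{vol}(A)$ is zero when all the $\mathcal D_\omega(x)$ are zero.

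In that case Rado's theorem gives $k$ pairs whose $2k$ rows span a space of dimension less than $k$. If $k\le p$, any $A$ that contains these pairs has $\operatorname{vol}(A)=0$. If $k=T$, the matrix of all $2T$ rows has rank less than $T$. Its first column is a unit vector orthogonal to the other columns, so those have rank less than $p$. Then every $\operatorname{vol}(A)$ is zero. This proves (A.7).

*Choice of the pairs.* Move each of the $2n_0$ vectors by at most $u$, so that any $p$ of them have absolute determinant at least $c(n_0)u^p$. Independent uniform perturbations achieve this with positive probability. The premise of (A.6) is preserved, with $(1+B)u$ in place of $u$. For small $u$, every $\operatorname{vol}(A)$ now lies in $[u^{p+1},u^{-1}]$.

Put $\gamma=u^{\delta/(2T\nu)}$, and colour each $A$ by the integer part of $\log\operatorname{vol}(A)/\log\gamma$. The number of colours is bounded independently of $u$ and $n_0$. By Ramsey's theorem, if $n_0$ is large enough, there are $p+T$ indices on which all the volumes agree within a factor $\gamma$.

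Use $p$ of these indices, with a maximizing choice of vectors, as a basis. By Cramer's rule, the vectors of the other $T$ pairs have coordinates at most $1/\gamma$ in this basis. Their volumes in these coordinates are at least $\gamma$. Multiply the coordinates by $\gamma$. We obtain $T$ pairs with entries bounded by one and all volumes at least $\gamma^T$.

*Conclusion.* Under the premise of (A.6), column operations give $|\mathcal D_\omega(y)|\le Cu$ for all $\omega$. Let $x$ be the residual from the least squares regression of the $2T$ numbers $y_t^0,y_t^1$ on the vectors $l_t^0,l_t^1$. Then $\mathcal D_\omega(x)=\mathcal D_\omega(y)$, and (A.7) gives
$$|x|\le Cu\gamma^{-T\nu}=Cu^{1-\delta/2}.$$
The $T$ vectors $l_t^1-l_t^0$ lie in $\mathbb R^{T-1}$, so some unit vector $f$ satisfies $\sum_tf_t(l_t^1-l_t^0)=0$. For this $f$,
$$\Big|\sum_tf_t(y_t^1-y_t^0)\Big|=\Big|\sum_tf_t(x_t^1-x_t^0)\Big|\le2|x|\le u^{1-\delta}.\qquad■$$

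**Proof of Theorem 3.3.** *Part (i).* We may assume that $\beta=s$. Let $\epsilon=N^{-s/(2s+q)}$, and apply (2.4) to the candidates $(g,l)\in\mathcal N_m\times\mathcal N_\lambda$. For a pair of candidates, let $w(\mathbf z)$ be a measurable unit vector that annihilates $(1,l,l')(z_t)$, $t=1,\dots,T$. It exists because $T>2r+1$. Lemma A.1 applies with $W=1$. With probability at least $1-1/N$ it gives
$$\int\min_t|\widehat m-m|(z_t)\,d\mathbf z\le C\epsilon .$$
Hence $|\{|\widehat m-m|>K\epsilon\}|^T\le C/K$ for every $K>0$, which proves the claim.

*Part (ii).* Keep only the first $r+2$ periods. The assumptions are inherited, so we may take $T=r+2$, and $U$ has $T-1$ components. Put
$$\epsilon=N^{-1/(2+q)},\qquad\Delta=N^{-s/(2s+qT)} .$$
Thus $\Delta$ is the rate of a $T$-variate kernel. Since $s>T$, we have $\epsilon=\Delta N^{3\delta}$ for some $\delta>0$. Let $u=\Delta N^\delta$. We use the first half of the sample to produce a short list of functions, one of which is close to $m$.

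*Step 1: labels.* Divide $\mathcal Z$ into cells of side $h\asymp\Delta^{1/s}$, so that $Nh^{qT}\asymp\Delta^{-2}$. A *label* for a cell is a pair $(g,l)$ of polynomials of degree less than $s$, with values in $\mathbb R^d$ and $\mathbb R^{T-1}$. Their coefficients about the centre of the cell lie in a bounded grid of mesh $\Delta$. There are at most $N^C$ labels, and we enlarge $B$ so that it bounds them all. Each cell has a label within $C\Delta$ of $(m,U)$. Fix one such label and call it *true*.

Two labels for a cell are *far* if $\sup|g^1-g^0|>\epsilon$ on that cell. As the degree is bounded, $|g^1-g^0|\ge\epsilon/2$ then holds on a subset of measure at least $ch^q$.

A *box* consists of distinct cells $Q_1,\dots,Q_T$ and a far pair of labels $(g_t^0,l_t^0)$, $(g_t^1,l_t^1)$ for each. Its *corners* are the $2^T$ choices $\omega$ of one label per cell. There are at most $N^C$ boxes.

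*Step 2: tests.* We use tests between convex hypotheses, as in [11]. Fix a box. For an individual with $Z_{it}\in Q_t$ for all $t$, define the compact convex sets
$$C_{i\omega}=\big\{\big(X_{it}^\top g_t^{\omega_t}(Z_{it})+b^\top l_t^{\omega_t}(Z_{it})\big)_{t\le T}:|b|\le B\big\}.$$
Let $y_i$ minimize $\sum_\omega\operatorname{dist}^2(y,C_{i\omega})$, and let $\rho_i^2$ be the minimum. Call the individual a *witness* if $\rho_i\ge u$. This depends only on the covariates.

For a witness, let $x_{i\omega}$ be the projection of $y_i$ on $C_{i\omega}$, and define the scores
$$S_{i\omega}=\rho_i^{-1}(y_i-x_{i\omega})^\top(\ddot Y_i-x_{i\omega}).$$
The first order condition is $\sum_\omega(y_i-x_{i\omega})=0$. Hence $\sum_\omega S_{i\omega}=\rho_i\ge u$, whatever the value of $\ddot Y_i$. If $\omega$ consists of true labels, the conditional mean of $\ddot Y_i$ is within $C\Delta$ of $C_{i\omega}$. By the projection inequality, $S_{i\omega}$ then has conditional mean at most $C\Delta$. Its conditional variance is at most $C$.

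Call the box *active* if it has at least $\Delta^{-2}N^{-\delta}$ witnesses. For an active box, split the witnesses into $k=\lceil\log^2N\rceil$ nearly equal groups. Each group votes against a corner with the largest mean score, which is at least $2^{-T}u$. We *ban* a corner with the most votes.

Given the covariates, Chebyshev's inequality shows that a group votes against a true corner with probability at most $CkN^{-\delta}=o(1)$. A ban needs at least $2^{-T}k$ votes, so a true corner is banned with probability at most $e^{-ck}$. Call a labelling of all the cells a *survivor* if it contains no banned corner. By a union bound, the true labelling survives with probability at least $1-1/N$.

*Step 3: the survivors contain no large cube.* A *cube* of dimension $n$ is a set of $n$ distinct cells with a far pair of labels for each. A family of labellings *contains* the cube if all $2^n$ combinations occur in it.

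Take a cube of dimension $n_0$, with $n_0$ from Lemma A.4. In each of its cells draw a point $z_j$, independently and uniformly from the set where $|g_j^1-g_j^0|\ge\epsilon/2$. By Lemma A.4, some $T$ of the pairs $(l_j^0(z_j),l_j^1(z_j))$ satisfy (A.6) for some $f$. Hence a fixed choice of $T$ cells does so with probability at least $\binom{n_0}{T}^{-1}$. These cells form a box, and the corresponding points $\mathbf z$ have measure at least $ch^{qT}$.

Suppose that $Z_i$ is such a point and that $i$ is not a witness. The numbers $y_{it}-X_{it}^\top g_t^0(Z_{it})$ and $y_{it}-X_{it}^\top g_t^1(Z_{it})$ then satisfy the premise of (A.6). Therefore
$$\Big|\sum_tf_tX_{it}^\top(g_t^1-g_t^0)(Z_{it})\Big|\le u^{1-\delta}\le\epsilon N^{-\delta}.$$
This linear form in $X_i$ has a coefficient vector of norm at least $\epsilon/2$. By (A.1), the inequality fails with conditional probability at least $c$. So each individual is a witness for this box with probability at least $ch^{qT}$.

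By Chernoff's inequality and a union bound, all boxes with this property are active with probability at least $1-1/N$. On that event, every cube of dimension $n_0$ includes a box with a banned corner. The survivors therefore contain no cube of dimension $n_0$.

*Step 4: counting.* We adapt the counting argument of [2]. Let $\mathcal F$ be a maximal family of survivors in which any two members have far labels on some cell. Let $n_1\le N^C$ be the number of triples made of a cell and a far pair of labels. For a subfamily $\mathcal G$, let $\tau(\mathcal G)$ be the number of cubes that it contains, counting the empty cube.

We claim that $\#\mathcal G\ge(2n_1)^j$ implies $\tau(\mathcal G)\ge2^j$. This is clear for $j=0$. For $j\ge1$, form $(2n_1)^j/2$ disjoint pairs of members of $\mathcal G$, and assign to each pair a triple on which its members are far. Some triple receives at least $(2n_1)^{j-1}$ pairs. Let $\mathcal G_0$ and $\mathcal G_1$ consist of the members that carry its two labels. Both have at least $(2n_1)^{j-1}$ members.

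A cube contained in $\mathcal G_0$ or $\mathcal G_1$ avoids the cell of this triple and is contained in $\mathcal G$. A cube contained in both can also be extended by the triple. Hence $\tau(\mathcal G)\ge\tau(\mathcal G_0)+\tau(\mathcal G_1)$, and the claim follows by induction.

By Step 3, $\tau(\mathcal F)\le(n_1+1)^{n_0}$. Consequently $\log\#\mathcal F\le C\log^2N$. Since $\mathcal F$ is maximal and the true labelling survives, the piecewise polynomial $g$ of some member is uniformly within $\epsilon+C\Delta$ of $m$.

*Step 5: selection.* Apply (2.4) to this list on the second half of the sample. For every pair use the weights
$$w^\circ(\mathbf z)=(1,-1,0,\dots,0)^\top\sum_Q\frac{1_Q(z_1)1_Q(z_2)}{|Q|}, \tag{A.8}$$
where $Q$ runs over a partition of $\mathcal Z$ into equal cubes of side about $\epsilon$. Here $\|g\|_{w^\circ}=2\int|g|$, $\mathcal E_{w^\circ}(U)\le C\epsilon$ and $W\le C\epsilon^{-q}$. Lemma A.1 gives $\int|\widehat m-m|\le C\epsilon\log N$ with probability at least $1-3/N$. If the list is empty or too long, put $\widehat m=0$. The estimator is bounded, so the result follows. ■

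**Proof of Corollary 3.1.** For $q=1$, the values of $\alpha$ in the three cases are $3+1/s$, $3$ and $2+1/s$. Theorem 3.2(i) gives the lower bounds. For the upper bounds we may take $\beta=s$. Then $\alpha_\beta=\alpha$ in the first and third cases, so Theorem 3.2(ii) applies. The second case follows from Theorem 3.3(ii). ■

**Proof of Theorem 3.4.** In each part, $D\subset\mathcal Z$ is a cube that contains $z_0$ and has side of order $\epsilon^{1/s}$.

*Part (i).* Let $\epsilon=cN^{-1/\alpha_0}(\log N)^{-T}$. Let $\psi\in\mathcal H^s$ be supported on $D$, with $0\le\psi\le\epsilon=\psi(z_0)$. It suffices to find models with $m=0$ and $m=\psi e_1$ whose divergence is at most $1/2$. If $\alpha_0=2+q/s$, set all effects to zero. If $\alpha_0=2+q/s+\kappa(2r)$ with $\kappa(2r)\ge1$, use (A.4) and (A.5).

In the remaining case, $\alpha_0=2+q/s+q/\beta$ with $\beta<\infty$. Let $\chi\in\mathcal H^\beta$ equal $\epsilon$ on $D$ and vanish outside a cube $D'\supset D$ of side $C\epsilon^{1/\beta}$. In the first model, take $m=0$ and zero effects. In the second, take $m=\psi e_1$, $\lambda=\chi e_1$ and $\mu_i=0$. If exactly one period $t$ has $Z_{it}\in D'$, put $\eta_i=-e_1X_{it,1}\psi(Z_{it})/\epsilon$. Otherwise put $\eta_i=0$.

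The conditional mean in the second model vanishes unless one period falls in $D$ and another falls in $D'$. The divergence is therefore at most $CN\epsilon^2|D||D'|\le1/2$.

*Part (ii).* Let $\epsilon=N^{-1/(2+q/s+q)}$. As candidates, take the polynomials of degree less than $s$ whose coefficients about $z_0$ lie in a bounded grid of mesh $\epsilon$. One of them is within $C\epsilon$ of $m$ on $D$. Use the weights (A.8) for a partition of $D$ into cubes of side about $\epsilon$, divided by $|D|$. Then $W\le C|D|^{-1}\epsilon^{-q}$ and $\log\#\mathcal A\le C\log N$.

Lemma A.1 bounds the mean absolute error on $D$ by $C\epsilon\sqrt{\log N}$, with probability at least $1-1/N$. Polynomials of bounded degree satisfy $|g(z_0)|\le C|D|^{-1}\int_D|g|$, which gives the claim.

*Part (iii).* The lower bound is in (i). For the upper bound, fix a finite $\beta\ge s$, and put $\epsilon=N^{-s/(2s+q)}$ and $\gamma=c_0\epsilon^{q/\beta}$. From half of the sample, Theorem 3.2(ii) gives a bounded estimator $\widetilde m$ with
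$$E\int|\widetilde m-m|\le C\gamma^{-T}\epsilon\sqrt{\log N}.$$

On the other half, apply (2.4) to pairs $(g,l)$. Here $l\in\mathcal N_\lambda$, and $g$ equals a grid polynomial on $D$ and equals $\widetilde m$ elsewhere. Thus $\log(N\#\mathcal A)\le C/\gamma$.

For two candidates, run the elimination of Lemma A.2 for $T-1$ steps, with $V=(l,l')$ and $S=\mathcal Z$. Then $K_{T-1}=\mathcal Z$. Also $F_{T-1}=0$, because $T-1\ge2r+1$. With the coefficients $\theta_k=\theta_{T-1,k}$ of (A.2), take
$$w(\mathbf z)=\frac{1_D(z_T)}{|D|}\prod_{j<T}\frac{1_{E_j}(z_j)}{|E_j|}\,\big(-\theta_1(z_T),\dots,-\theta_{T-1}(z_T),1\big)^\top .$$
These weights satisfy $W\le C\gamma^{1-T}|D|^{-1}$ and
$$|D|^{-1}\int_D|g|\le\|g\|_w\le|D|^{-1}\int_D|g|+C\gamma^{-1}\int|g| .$$
They also satisfy $\mathcal E_w(U)\le C\epsilon$ whenever $l$ or $l'$ is within $\epsilon$ of $\lambda$.

Lemma A.1 and the polynomial inequality used in (ii) now give $R_N(z_0)\le C\gamma^{-T-1}\epsilon\sqrt{\log N}$. Since $\beta$ is arbitrary, the result follows. ■
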